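# Tight Iteration Bounds for Boosting with Redundant Hypotheses

Claude

*Autonomous unpublished manuscript*

Boosting, Margins, Totally Corrective Updates, Covering Numbers, Lower Bounds

## Abstract

We consider boosting on $N$ examples when the weak hypotheses are real valued and fall into $K$ groups of diameter $r$ in the maximum norm. The goal is a margin within $\nu$ of the weak learner's guarantee. Totally corrective updates have been observed to select few hypotheses per group. We show that TotalBoost needs $\Theta(\min\{Kr^2,1\}\ln N/\nu^2)$ iterations in the worst case, with an additional term $\Theta(1/\nu)$ when it is not given the guarantee. This holds even if the weak learner always maximizes the edge.

The number of groups and the cost of one group need not multiply. With one logarithmic barrier per group, $O(K\ln(2+r/\nu)+r^2\ln N/\nu^2)$ iterations suffice, which can be a quadratic improvement in $1/\nu$. For general weak learners we determine the optimal number of iterations up to a constant factor for every $K$. The lower bounds assume that $\nu$ is small, that $N\ge\nu^{-40}$ is even, and that $C\nu\le r\le1$ for an absolute constant $C$.

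## 1. Introduction

In this paper we ask how much a boosting algorithm can gain from redundancy among its weak hypotheses. We measure an algorithm by the number of calls to the weak learner that it needs to maximize the margin on $N$ examples with precision $\nu$.

Warmuth, Liao and Rätsch (2006) introduced TotalBoost, which projects the uniform distribution onto the edge constraints of all hypotheses received so far. They proved an iteration bound of $\lceil 2\ln N/\nu^2\rceil$, the same as for the corrective algorithms. Their experiments showed an advantage that this bound does not explain. When the hypotheses came in groups of near copies, TotalBoost took only a few from each group. They also reported a slow start when the guarantee of the weak learner is unknown.

Without assumptions on the hypotheses there is little room for improvement. A result of Klein and Young (1999) implies that $\Omega(\ln N/\nu^2)$ hypotheses can be necessary when $N$ is at least a large power of $1/\nu$. Grønlund, Larsen and Mathiasen (2019) determined the optimal ensemble size for smaller $N$ as well.

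Redundancy is known to help in other ways. Makovoz (1996) used coverings of the hypothesis set to show that sparser convex combinations exist, and Koltchinskii and Panchenko (2005) used clusters of hypotheses in generalization bounds. Neither result bounds the number of calls to a weak learner. Siegel and Xu (2022) showed that the orthogonal greedy algorithm profits from small metric entropy, but its coefficients are not bounded in the 1-norm, as a margin guarantee would require. Alon et al. (2021) reduce the number of calls for classes of small VC dimension by giving up weighted majority votes. We know of no earlier tight iteration bound for margin maximization in terms of the number and size of the groups.

Suppose there are $K$ groups of diameter $r\ge\nu$ in the maximum norm. We show that, apart from the slow start, TotalBoost visits each group $O(r^2\ln N/\nu^2)$ times. Its number of iterations is therefore at most of order

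$$\min\{Kr^2,1\}\,\frac{\ln N}{\nu^2}. \tag{1}$$

We then construct datasets on which it pays this price in full. The reason is that progress in one group can release the constraints of all the others, which then have to be visited again.

This loss can be avoided. We give an algorithm, GroupBoost, that keeps the constraints of TotalBoost and adds one barrier term per group to the relative entropy. It forms the groups as the hypotheses arrive. Barriers are a standard device in cutting plane methods (Nesterov, 1995; Goffin & Vial, 2002), where there is usually one per constraint. The better of the two algorithms needs $O(Q)$ iterations, where

$$Q=\frac{r^2\ln N}{\nu^2}+K\ln\Big(1+\frac{\min\{r^2,(\ln N)/K\}}{\nu^2}\Big). \tag{2}$$

We prove that every boosting algorithm needs $\Omega(Q)$ iterations against some weak learner. Both lower bounds hold for small $\nu$, even $N\ge\nu^{-40}$ and $C\nu\le r\le1$. For example, with $K=\lceil1/\nu\rceil$ and $r=\sqrt\nu$, TotalBoost can need $\Omega(\ln N/\nu^2)$ iterations, whereas the optimum is $\Theta(\ln N/\nu)$.

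The gap persists when there is redundancy at every scale. If $(2/r)^p$ groups suffice for every diameter $r$, where $0<p\le2$, then TotalBoost can still need nearly $\nu^{-p}$ iterations. This is about the cost of enumerating a $\nu$-cover.

## 2. Preliminaries

There are $N\ge2$ examples with labels in $\{\pm1\}$, and hypotheses take values in $[-1,1]$. We identify a hypothesis with the vector $u\in[-1,1]^N$ whose $i$-th entry is its prediction on example $i$ times the label. Its *edge* under a distribution $d$ is $d\cdot u$. The *margin* of a convex combination of hypotheses is its smallest entry.

In iteration $t$ a boosting algorithm presents a distribution $d^t$ and receives a hypothesis $u^t$ from a compact set $\mathcal H$. At the end it outputs a convex combination of the hypotheses it received. We write

$$\gamma_t=d^t\cdot u^t,\qquad \lambda_t=\min_{q\le t}\gamma_q,\qquad \gamma_t^*=\min_d\max_{q\le t}d\cdot u^q .$$

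By the minimax theorem, $\gamma^*_t$ is the best margin attainable with $u^1,\dots,u^t$. The best margin attainable with all of $\mathcal H$ is $\rho^*$.

**Assumption on the weak learner:** Every returned hypothesis has edge at least $g$. The choice may depend on the history. The boosting algorithm must reach margin $g-\nu$, where $0<\nu\le1$. The *exact* learner returns a hypothesis of maximum edge and breaks ties by a fixed order on $\mathcal H$. For this learner $g=\rho^*$.

**Assumption on the hypotheses:** Let $K_{\mathcal H}(r)$ be the least number of sets of $\|\cdot\|_\infty$-diameter at most $r$ that cover $\mathcal H$. We call such sets *groups*, and we call $\mathcal H$ *$(K,r)$-redundant* if $K_{\mathcal H}(r)\le K$. The algorithms are not told the groups.

Let $d^1$ be uniform and let $\Delta(d,d')=\sum_i d_i\ln(d_i/d'_i)$. We use the bound $\Delta(d,d^1)\le\ln N$ and Pinsker's inequality $\Delta(d,d')\ge\frac12\|d-d'\|_1^2$.

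The *projection* of $d^1$ onto a closed convex set $\mathcal C$ of distributions is the minimizer $\hat d$ of $\Delta(\cdot,d^1)$ on $\mathcal C$. If some member of $\mathcal C$ has only positive components, then so does $\hat d$. The Generalized Pythagorean Theorem (Bregman, 1967) then states that

$$\Delta(d,d^1)-\Delta(\hat d,d^1)\ge\Delta(d,\hat d)\qquad\text{for all }d\in\mathcal C. \tag{3}$$

> **Algorithm 1** TotalBoost$_\nu$ and TotalBoost$^g_\nu$ (Warmuth et al., 2006)
>
> For $t=1,2,\dots$
>
> (a) Present $d^t$ and receive $u^t$.
>
> (b) Let $\mathcal C_t=\{d:\ d\cdot u^q\le\lambda_t-\nu\text{ for all }q\le t\}$. TotalBoost$^g_\nu$ uses $g$ in place of $\lambda_t$.
>
> (c) Let $d^{t+1}$ be the projection of $d^1$ onto $\mathcal C_t$. If $\mathcal C_t$ is empty or $d^{t+1}$ has a zero component, stop and output a combination of margin $\gamma^*_t$.

Our algorithm has a diameter parameter $r>0$ and a barrier width $0<b\le 2r$. The default is $b=2r$. Set

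$$R=2r,\qquad \varphi(s)=\ln\Big(1+\frac bs\Big),\qquad \eta=\begin{cases}R^2/\nu^2&\text{if }b=R,\\ R^2/\nu^2+1/b^2&\text{if }b<R.\end{cases}$$

The algorithm sorts the hypotheses it receives into *cells*. After iteration $t$, the *slack* of cell $k$ under $d$ is

$$s_{k,t}(d)=\lambda_t-\max\{d\cdot u^q:\ q\le t,\ u^q\text{ in cell }k\}.$$

> **Algorithm 2** GroupBoost with parameters $\nu,r,b$
>
> For $t=1,2,\dots$
>
> (a) Present $d^t$ and receive $u^t$.
>
> (b) Put $u^t$ into a cell whose first member is within distance $r$ of $u^t$. If there is no such cell, open a new one.
>
> (c) Compute the gap $\delta_t=\lambda_t-\gamma_t^*$. If $\delta_t\le\nu$, stop and output a combination of margin $\gamma_t^*$.
>
> (d) If $\delta_t>R$, let $d^{t+1}$ be any distribution attaining $\gamma^*_t$.
>
> (e) Otherwise let $d^{t+1}$ minimize
> $$\Phi_t(d)=\eta\,\Delta(d,d^1)+\sum_k\varphi(s_{k,t}(d))$$
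> over the set $\mathcal C_t$ of TotalBoost$_\nu$.

Step (d) is the update of LPBoost (Grove & Schuurmans, 1998). We use it to avoid the slow start. GroupBoost does not need to know $g$.

## 3. Termination Guarantees

Warmuth et al. (2006, Sections 3 and 4) show that both versions of TotalBoost stop within $\lceil2\ln N/\nu^2\rceil$ iterations with margin at least $g-\nu$.

If GroupBoost stops in iteration $T$, its margin is $\gamma_T^*\ge\lambda_T-\nu\ge g-\nu$. This is true for any $r$ and $b$, so these parameters affect only the number of iterations.

If it does not stop in iteration $t$, then $\mathcal C_t$ contains the distributions attaining $\gamma^*_t$. The slacks are concave in $d$ and at least $\nu$ on $\mathcal C_t$, and $\varphi$ is convex and decreasing. Step (e) is therefore a feasible convex problem with a unique solution.

Each cell has diameter at most $R$. The first members of different cells are more than $r$ apart, so at most $K_{\mathcal H}(r)$ cells are opened. Finally, $\lambda_t$ never increases and $\gamma_t^*$ never decreases, so the gap $\delta_t$ never increases.

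## 4. Iteration Bounds

We begin with TotalBoost. When it returns to a group, the new hypothesis beats the earlier ones from that group by $\nu$. This can happen often only if the distribution moves far between the visits, and (3) limits that movement.

**Theorem 1** *Let $G\subseteq\mathcal H$ have diameter at most $r$. TotalBoost$^g_\nu$ receives a hypothesis from $G$ in at most*

$$1+\frac{2r}{\nu}+\frac{2r^2\ln N}{\nu^2}$$

*iterations. The same holds for TotalBoost$_\nu$ with $\nu/2$ in place of $\nu$, after excluding at most $4/\nu$ iterations that do not depend on $G$.*

**Proof** For TotalBoost$^g_\nu$ we have

$$(u^t-u^q)\cdot d^t\ge\nu\qquad\text{for all }q<t. \tag{4}$$

Let $t_1<\dots<t_{m+1}$ be the visits to $G$. Put $p_j=d^{t_j}$ and $v_j=u^{t_j}-u^{t_1}$, so that $v_1=0$ and $\|v_j\|_\infty\le r$. Summation by parts gives

$$m\nu\le\sum_{j=1}^m(v_{j+1}-v_j)\cdot p_{j+1}=v_{m+1}\cdot p_{m+1}+\sum_{j=1}^m v_j\cdot(p_j-p_{j+1})\le r+r\sum_{j=1}^m\|p_{j+1}-p_j\|_1 .$$

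The sets $\mathcal C_t$ are nested. By (3) and Pinsker's inequality,

$$\Delta(p_{j+1},d^1)-\Delta(p_j,d^1)\ge\tfrac12\|p_{j+1}-p_j\|_1^2 ,$$

so the squared distances sum to at most $2\ln N$. By the Cauchy–Schwarz inequality,

$$m\le\frac r\nu+\frac r\nu\sqrt{2m\ln N}\le\frac r\nu+\frac m2+\frac{r^2\ln N}{\nu^2}.$$

This proves the first claim.

For TotalBoost$_\nu$, exclude the iterations $t>1$ with $\gamma_t<\lambda_{t-1}-\nu/2$. There are at most $4/\nu$ of them, because $\lambda_t\in[-1,1]$. All other iterations satisfy (4) with $\nu/2$, and the same argument applies to them. ∎

Suppose $\mathcal H$ is $(K,r)$-redundant with $r\ge\nu$. Summing over the groups and using the bound of Section 3 shows that TotalBoost$^g_\nu$ needs at most a constant times (1) iterations. For TotalBoost$_\nu$ we add $4/\nu$.

For GroupBoost, the number of groups and the cost of one group add.

**Theorem 2** *If $\mathcal H$ is $(K,r)$-redundant, then GroupBoost stops after at most*

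$$K+2+50\big(\eta\ln N+K\ln(1+b/\nu)\big)$$

*iterations. For $b=2r$ this is $O(K\ln(2+r/\nu)+r^2\ln N/\nu^2)$.*

**Proof** At most $K$ iterations open a cell, and at most one stops the algorithm. In every other iteration $t+1$, the hypothesis $u=u^{t+1}$ joins an existing cell $k$ and $\delta_{t+1}>\nu$.

If $\delta_t>R$, then the first member of cell $k$ has edge at most $\gamma^*_t$ under $d^{t+1}$. Hence $\gamma_{t+1}\le\gamma_t^*+r$ and $\delta_{t+1}\le r$. Since the gap never increases, this happens at most once.

While $\nu<\delta_t\le R$, let $P_t$ be the minimum of $\Phi_t$ on $\mathcal C_t$. Then

$$0\le P_t\le\eta\ln N+K\varphi(\nu).$$

The sequence $P_t$ is non-decreasing, because the sets $\mathcal C_t$ and the slacks shrink and new cells add positive terms. It suffices to show that $P_{t+1}-P_t\ge1/50$ in each of the remaining iterations.

Write $p=d^{t+1}$, $p'=d^{t+2}$, $D=\|p-p'\|_1$, and

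$$s=s_{k,t}(p),\qquad s'=s_{k,t}(p'),\qquad s''=s_{k,t+1}(p').$$

All three slacks are at least $\nu$, and $s''\le s'$. The midpoint $\bar p$ of $p$ and $p'$ lies in $\mathcal C_t$, and

$$\Delta(p,d^1)+\Delta(p',d^1)-2\Delta(\bar p,d^1)=\Delta(p,\bar p)+\Delta(p',\bar p)\ge D^2/4 .$$

Also $s_{k,t}(\bar p)\ge(s+s')/2$, and the other barrier terms are convex. Since $\Phi_t(\bar p)\ge P_t=\Phi_t(p)$, we obtain

$$\Phi_t(p')\ge P_t+\frac{\eta D^2}4+J,\qquad\text{where } J=\varphi(s)+\varphi(s')-2\varphi\Big(\frac{s+s'}2\Big).$$

Consequently

$$P_{t+1}-P_t\ge\frac{\eta D^2}{4}+J+\big(\varphi(s'')-\varphi(s')\big), \tag{5}$$

and each of the three terms is nonnegative.

We need two facts about the slacks. First, cell $k$ has diameter at most $R$, so $p\cdot u\le\lambda_t-s+R$. On the other hand, $p\cdot u\ge\lambda_{t+1}>\gamma_t^*\ge\lambda_t-R$. Hence $s<2R$.

Second, let $v$ be a member of the cell that attains $s'$. Since $\lambda_{t+1}\le p\cdot u$, we have $s''\le(p-p')\cdot u$. Therefore

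$$s'-s''\ge(\lambda_t-p\cdot v)+(p'-p)\cdot(u-v)\ge s-RD. \tag{6}$$

*Case $s\le2b$.* If $D\ge\nu/(2R)$, the first term of (5) is at least $1/16$. Otherwise (6) gives $s'-s''\ge s/2$. If moreover $s'\le2s$, then the third term is at least

$$\frac s2\,|\varphi'(2s)|=\frac{b}{4(2s+b)}\ge\frac1{20}.$$

If instead $s'>2s$, we use that $J$ increases with $s'$ for $s'\ge s$. For $x\le4b$ we have $\varphi''(x)=x^{-2}-(x+b)^{-2}\ge\frac9{25}x^{-2}$. Thus

$$J\ge\varphi(s)+\varphi(2s)-2\varphi(3s/2)\ge\frac{s^2}4\cdot\frac9{100s^2}>\frac1{50}.$$

*Case $s>2b$.* Since $s<2R$, we have $b<R$ and so $\eta\ge1/b^2$. If $D\ge b/2$, the first term of (5) is at least $1/16$. Otherwise $s''\le D\le b/2$ and $s'\ge s-D\ge3b/2$. The third term is then at least $\ln3-\ln(5/3)>1/2$. ∎

The proof uses the redundancy in (6), where the movement of the distribution is multiplied by the diameter of the cell. A return to a cell thus either moves the distribution by about $\nu/r$ or makes constant progress through the barrier of that cell.

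**Corollary 3** *Given $K$ and $r\ge\nu$, margin $g-\nu$ can be reached on every $(K,r)$-redundant set in $O(Q)$ iterations, with $Q$ as in (2) and without knowledge of $g$.*

**Proof** If $K\le\ln N/r^2$, run GroupBoost with $b=2r$. If $\ln N/r^2<K\le\ln N/\nu^2$, run it with $b=\sqrt{(\ln N)/K}$. In this case $\nu\le b<r$ and $\eta\ln N=4r^2\ln N/\nu^2+K$. In both cases Theorem 2 gives $O(Q)$. If $K>\ln N/\nu^2$, then $Q\ge(\ln2)\ln N/\nu^2$ and TotalBoost$_\nu$ suffices. ∎

If no suitable $r$ is known, we can run GroupBoost for $j=0,1,\dots$ with diameter $\min\{2,\,2^j\nu/\sqrt{\ln N}\}$ and the default $b$, cutting off run $j$ after $300\cdot4^j$ iterations. By Theorem 2, a run succeeds once $4^j\ge K_{\mathcal H}(r)\ln(1+4/\nu)+r^2\ln N/\nu^2$ for some $r\le2$. The total cost is within a constant factor of this expression at the best $r$.

## 5. Hard Datasets

We now show that the bounds of Section 4 cannot be improved. Throughout this section we assume

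$$\nu\le\nu_0,\qquad N\text{ is even},\qquad N\ge\nu^{-40}, \tag{7}$$

where $\nu_0>0$ is sufficiently small. In particular, $N$ is large. We use three datasets:

- Dataset 1 arranges the hypotheses in a tree and makes TotalBoost select every node.
- Dataset 2 has a single group and no small ensemble of large margin.
- Dataset 3 forces a binary search for each pair of groups.

### 5.1. Realizing Prescribed Means

Each dataset is built from a sign matrix $W$ with one row per example and $n$ columns $w_1,\dots,w_n$. Let $\mu(d)=W^\top d$ be the vector of column means under $d$. If all $2^n$ sign vectors occurred as rows, product distributions would realize any prescribed means. To obtain the factor $\ln N$ in our bounds we need far fewer rows.

For $x\in[-\frac12,\frac12]^n$, let $q_x$ be the distribution that gives row $i$ weight proportional to $\prod_k(1+x_kW_{ik})$.

**Lemma 4** *Let $M\ge256$ be even. Let $W$ consist of $M/2$ independent uniform sign vectors and their negatives. If $x\in[-\frac12,\frac12]^n$ and $\|x\|_2^2\le\frac12\ln M$, then*

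$$\|\mu(q_x)-x\|_\infty\le3M^{-1/8}$$

*with probability at least $1-2(n+1)M^{-1/4}$.*

**Proof** Let $\pi_i=\prod_k(1+x_kW_{ik})$. Then $\mathbb E\pi_i=1$, $\mathbb E\pi_iW_{ik}=x_k$ and $\mathbb E\pi_i^2=\prod_k(1+x_k^2)\le\sqrt M$.

The quantities $Z=\frac1M\sum_i\pi_i$ and $Y_k=\frac1M\sum_i\pi_iW_{ik}$ are averages over $M/2$ independent pairs of rows. Their variances are therefore at most $2/\sqrt M$. By Chebyshev's inequality, with the stated probability all of them are within $M^{-1/8}\le\frac12$ of their means. The claim follows from $\mu_k(q_x)=Y_k/Z$. ∎

The next lemma is a weak form of known results on random polytopes (Giannopoulos & Hartzoulaki, 2002; Litvak et al., 2005). We include its short proof.

**Lemma 5** *Assume (7), $\nu\le\beta\le\frac14$ and $n\beta^2\le(\ln N)/24$. There is an $N\times n$ sign matrix for which every $x\in[-\beta,\beta]^n$ equals $\mu(d)$ for some distribution $d$.*

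**Proof** Stack $\lfloor\sqrt N\rfloor$ independent matrices from Lemma 4, each with $M=2\lfloor\sqrt N/2\rfloor\ge N^{1/3}$ rows. Fill the remaining rows arbitrarily. By (7) we have $n\le N^{1/20}\ln N$, and hence $2(n+1)M^{-1/4}\le\frac12$. Also $3M^{-1/8}\le\beta$.

Fix $\sigma\in\{\pm1\}^n$ and apply Lemma 4 to $x=2\beta\sigma$. With probability at least $\frac12$, a given block supports a distribution with $\sigma_k\mu_k(d)\ge\beta$ for all $k$. Since $2^{n-\lfloor\sqrt N\rfloor}<1$, some matrix has such a distribution for every $\sigma$.

For this matrix $\max_d\theta\cdot\mu(d)\ge\beta\|\theta\|_1$ for every $\theta$. By separation, the convex set of attainable means contains the cube. ∎

### 5.2. A Tree of Hypotheses

We now define Dataset 1. Fix a depth $L\ge1$ and let $\omega=1/(20L\,9^L)$. In this subsection $\nu_0$ and the constants in $O_L(\cdot)$ may depend on $L$. Choose positive integers $B_1,\dots,B_L$ and positive scales $r_1,\dots,r_L$ with

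$$r_1\ge8\nu,\qquad r_L\le\frac1{20},\qquad B_1\le\frac{r_1^2\ln N}{100\nu^2},\qquad B_jr_{j-1}^2\le\omega^2r_j^2\quad(2\le j\le L). \tag{8}$$

A *node* is a sequence $\sigma=(\sigma_1,\dots,\sigma_\ell)$ with $1\le\ell\le L$ and $1\le\sigma_j\le B_j$. Its depth is $|\sigma|=\ell$.

The matrix $W$ has a column $*$ and a column $(j,k)$ for each level $j$ and each $1\le k\le B_j$. Put $\varepsilon_j=\nu/r_j$. We describe a vector $x$ of column means by the rescaled coordinates

$$z_*=x_*/\varepsilon_1,\qquad z_{j,k}=x_{j,k}/\varepsilon_j ,$$

and write $z(d)$ for the rescaled form of $\mu(d)$. With the convention $z_{j,0}=1$, define

$$f_{j,k}(z)=\tfrac12(z_{j,k-1}-1)-z_{j,k},\qquad S_\sigma(z)=z_*+\sum_{j\le|\sigma|}f_{j,\sigma_j}(z).$$

For the empty sequence, $S_\emptyset=z_*$.

An affine function $E(z)$ defines a hypothesis: its $i$-th entry is $\frac12+\nu E(z)$, where $z$ is the rescaled form of row $i$. Its edge under $d$ is then $\frac12+\nu E(z(d))$. The set $\mathcal H$ consists of

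- the *starter*, $E=-z_*$, which comes first in the tie-breaking order,
- the *constant*, $E=0$, and
- for each node $\sigma$, the hypothesis $E_\sigma=(2+|\sigma|/L)\,S_\sigma-1$.

The idea is easiest to see for $L=2$. The children of a node have a larger edge than the node itself, so they are selected first. Each child's constraint is met by raising a coordinate on level 2, which costs little relative entropy. Then the parent is selected. Its constraint implies those of its children when the level 2 coordinates are zero, so the projection returns these coordinates to about zero. The process then repeats with the next parent. The repeated resetting is in the spirit of Klee and Minty (1972). The coupling of consecutive coordinates, which fixes the order of selection, is borrowed from lower bounds in convex optimization (Nesterov, 2004).

We first count groups. On every sign vector, (8) gives $\nu|f_{j,k}|\le\frac{25}{16}r_j$. Since $r_{j-1}\le\omega r_j$, it follows that $\nu|S_\sigma|\le3r_{|\sigma|}$ and $\nu|E_\sigma|\le10r_{|\sigma|}$. In particular, all hypotheses have entries in $[0,1]$.

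Fix a level $j$. Put the starter, the constant and all nodes of depth at most $j$ into one group. Group the deeper nodes by their suffix $(\sigma_{j+1},\dots,\sigma_{|\sigma|})$. Two nodes with the same suffix differ only through $S$ at their prefixes of length $j$, so their distance is at most $18r_j$. Hence

$$K_{\mathcal H}(20r_j)\le1+\sum_{\ell>j}B_{j+1}\cdots B_\ell . \tag{9}$$

We order the nodes in *postorder*. That is, $\tau$ precedes $\sigma$ if $\tau$ properly extends $\sigma$, or if $\tau_j<\sigma_j$ at the first position where they differ.

**Proposition 6** *Assume (7) and (8). For some $W$, both versions of TotalBoost with the exact learner select the starter and then all nodes in postorder.*

The proof needs two lemmas. Fix a node $\sigma$ of depth $\ell$ and let

$$\mathcal Z_\sigma=\{z:\ z_*\ge1,\ S_\tau(z)\le0\text{ for all }\tau\text{ preceding }\sigma\}.$$

For $1\le j\le L$ define

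$$c_j=\begin{cases}\sigma_j&\text{if }j\le\ell,\\ B_j+1&\text{if }j=\ell+1,\\ 1&\text{if }j>\ell+1.\end{cases}$$

The nodes preceding $\sigma$ are exactly those that begin with $(c_1,\dots,c_{j-1},k)$ for some $j$ and some $k<c_j$.

The *target* $z^\circ$ has $z^\circ_*=1$, $z^\circ_{j,k}=1$ for $k<c_j$, and $z^\circ_{j,k}=0$ otherwise. The value $f_{j,k}(z^\circ)$ is $-1$ for $k<c_j$, is $0$ for $k=c_j$, and is $-\frac12$ for $k>c_j$. Thus $z^\circ\in\mathcal Z_\sigma$, and

$$S_\tau(z^\circ)=1\text{ if }\tau\text{ is a prefix of }\sigma,\qquad S_\tau(z^\circ)\le\tfrac12\text{ otherwise}. \tag{10}$$

Here $\sigma$ counts as a prefix of itself.

We first solve the projection problem as if the columns were independent. Let

$$\kappa(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x).$$

This function is even, $\kappa'=\operatorname{artanh}$, $\kappa''\ge1$, and $x^2/2\le\kappa(x)\le x^2$. Let $\hat x$ minimize the sum of $\kappa$ over all coordinates, among the $x\in[-1,1]^n$ whose rescaled form lies in $\mathcal Z_\sigma$. We call this sum the *cost*, and we write $\hat z$ for the rescaled form of $\hat x$.

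**Lemma 7** *We have $\hat z_*=1$. The errors $e_j=\max_k|\hat z_{j,k}-z^\circ_{j,k}|$ satisfy $\sum_je_j\le1/(40L)$.*

**Proof** Lowering $z_*$ to 1 preserves feasibility and lowers the cost, so $\hat z_*=1$.

Let $a_j=2(e_1+\dots+e_{j-1})$. We will show that

$$a_j\le\tfrac14\quad\text{implies}\quad e_j\le4a_j+4\omega. \tag{11}$$

Since $a_1=0$, induction then gives $a_{j+1}\le9a_j+8\omega\le(9^j-1)\omega\le1/(20L)$, which proves the lemma.

Fix $j$ and write $a=a_j$. For $|\tau|<j$ we have $|S_\tau(\hat z)-S_\tau(z^\circ)|\le a$. Put $y_0=1$. If $c_j>1$, let $s=S_{(c_1,\dots,c_{j-1})}(\hat z)$, so that $|s-1|\le a$, and define

$$y_k=s+\tfrac12(y_{k-1}-1)\qquad(1\le k<c_j).$$

By induction on $k$ we have $|y_k-1|\le2a$. Likewise, the constraints of the nodes $(c_1,\dots,c_{j-1},k)$ force $\hat z_{j,k}\ge y_k>0$.

Define a competitor $z'$ that agrees with $\hat z$ on $z_*$ and on the levels before $j$. On level $j$, let $z'_{j,k}$ be $y_k$ for $k<c_j$, be $a$ for $k=c_j$, and be $0$ for $k>c_j$. On all deeper levels let every coordinate be 2. Then $f_{j,k}(z')\le0$ for all $k$, and $f_{j',k}(z')\le-\frac32$ for $j'>j$.

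To see that $z'$ is feasible, consider a node $\tau$ preceding $\sigma$.

- If $|\tau|<j$, then $S_\tau$ is unchanged.
- If $|\tau|=j$ and its parent precedes $\sigma$, then $S_\tau(z')\le0$ because $f_{j,\tau_j}(z')\le0$.
- If $|\tau|=j$ otherwise, then $\tau=(c_1,\dots,c_{j-1},k)$ with $k<c_j$, and $S_\tau(z')=0$.
- If $|\tau|>j$, then $S_\tau(z')\le1+a-\frac32<0$.

The means corresponding to $z'$ lie in $[-1,1]$, because every $\varepsilon_{j'}\le\frac18$.

The cost of $\hat z$ is therefore at most that of $z'$. We drop the deeper levels from the cost of $\hat z$ and use $\kappa(x)-\kappa(y)\ge\frac12(x-y)^2$ for $x\ge y\ge0$. This gives

$$\frac{\varepsilon_j^2}2\Big(\sum_{k<c_j}(\hat z_{j,k}-y_k)^2+\sum_{k\ge c_j}\hat z_{j,k}^2\Big)\le\varepsilon_j^2a^2+4\sum_{j'>j}B_{j'}\varepsilon_{j'}^2\le\varepsilon_j^2(a^2+8\omega^2).$$

The last step uses $B_{j'}\varepsilon_{j'}^2\le\omega^2\varepsilon_{j'-1}^2$, which is (8). Hence $e_j\le2a+\sqrt{2a^2+16\omega^2}$, and (11) follows. ∎

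Next we show that the true projection on $N$ examples has almost the same means.

**Lemma 8** *There is a sign matrix $W$ with $\mu(d^1)=0$ such that the following holds for every node $\sigma$. The projection $\hat d$ of $d^1$ onto $\{d:z(d)\in\mathcal Z_\sigma\}$ exists, has only positive components, and satisfies $\|z(\hat d)-\hat z\|_\infty\le1/(40L^2)$.*

**Proof** By (8), $B_1\cdots B_L\le\ln N/\nu^2$. So the number of nodes and the number $n$ of columns are both $O_L(\ln N/\nu^2)=O_L(N^{1/20}\ln N)$.

Let $\bar z$ have $\bar z_*=2$ and all other coordinates equal to 4, and let $\bar x$ be the corresponding means. At $\bar z$, the starter and all nodes have $E\le-2$.

The point $\bar x$ and the points $\hat x$ of all nodes have rescaled coordinates of size at most 4. They therefore lie in $[-\frac12,\frac12]^n$ and have squared norm at most $48B_1\varepsilon_1^2\le\frac12\ln N$. Apply Lemma 4 with $M=N$ to all these points. The total failure probability is $O_L(N^{1/10-1/4}\ln^2N)<1$. We obtain a matrix with zero column sums such that, at each of these points,

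$$\|\mu(q_x)-x\|_\infty\le\xi:=3N^{-1/8}\le\nu .$$

Fix $\sigma$ and let $q=q_{\hat x}$. The condition $z(d)\in\mathcal Z_\sigma$ says that the starter and the nodes preceding $\sigma$ have edge at most $\frac12-\nu$. Each edge is an affine function of the means that maps $[-1,1]^n$ into $[0,1]$, so it is 1-Lipschitz in the maximum norm.

The constrained edges are thus at most $\frac12-\nu+\xi$ under $q$, and at most $\frac12-2\nu+\xi$ under $q_{\bar x}$. The mixture $(1-\xi/\nu)q+(\xi/\nu)q_{\bar x}$ is feasible and has only positive components. So $\hat d$ exists and has only positive components. By convexity,

$$\Delta(\hat d,d^1)\le\Delta(q,d^1)+\frac\xi\nu\ln N. \tag{12}$$

Let $\theta=\operatorname{artanh}\hat x$, taken coordinatewise. This is the gradient of the cost at $\hat x$, and $\|\theta\|_1\le n$. The weight $q_i$ is proportional to $\exp((W\theta)_i)$. Hence

$$\Delta(\hat d,d^1)-\Delta(q,d^1)=\Delta(\hat d,q)+\theta\cdot(\mu(\hat d)-\mu(q)). \tag{13}$$

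The point $\mu(\hat d)$ is feasible for the problem that $\hat x$ solves, so $\theta\cdot(\mu(\hat d)-\hat x)\ge0$. Together with (12) and (13), this gives

$$\Delta(\hat d,q)\le\xi\Big(\frac{\ln N}\nu+n\Big)=O_L\Big(\frac{N^{-1/8}\ln N}{\nu^2}\Big).$$

Finally, $\|\mu(\hat d)-\hat x\|_\infty\le\|\hat d-q\|_1+\xi$, and every $\varepsilon_j\ge\nu$. By Pinsker's inequality and (7),

$$\|z(\hat d)-\hat z\|_\infty=O_L\big(\nu^{-2}N^{-1/16}\sqrt{\ln N}\big)=O_L\big(N^{-1/80}\sqrt{\ln N}\big).$$

This is at most $1/(40L^2)$ when $\nu_0$ is small enough. ∎

**Proof of Proposition 6** Take $W$ from Lemma 8. Under $d^1$ we have $z=0$. The starter and the constant then have edge $\frac12$, and every node has edge at most $\frac12-\nu$. Since the constant has margin $\frac12$, we get $g=\rho^*=\frac12$. The starter is selected first, and $\lambda_t=\frac12$ for all $t$. The two versions of TotalBoost therefore coincide.

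Suppose that the hypotheses selected so far are the starter and the nodes preceding $\sigma$. The constraint set is then $\{d:z(d)\in\mathcal Z_\sigma\}$. By Lemma 8 the algorithm does not stop, and it presents $\hat d$ next.

By (10), $E_\sigma(z^\circ)=1+|\sigma|/L$, and the value of every other hypothesis at $z^\circ$ is smaller by at least $1/L$. By Lemmas 7 and 8, passing from $z^\circ$ to $z(\hat d)$ changes each $S_\tau$ by at most

$$\frac1{40L^2}+\frac32\Big(\frac1{40L}+\frac1{40L}\Big)\le\frac1{10L}.$$

So each $E$ changes by at most $3/(10L)$. Hence $\sigma$ is the unique hypothesis of maximum edge under $\hat d$. ∎

### 5.3. Number of Iterations of TotalBoost

Two levels of the tree suffice to match Theorem 1.

**Theorem 9** *There are absolute constants $C$ and $\nu_0$ such that the following holds under (7), for all $K\ge1$ and $C\nu\le r\le1$. The worst-case number of iterations on $(K,r)$-redundant sets is*

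$$\Theta\Big(\min\{Kr^2,1\}\frac{\ln N}{\nu^2}\Big)\ \text{ for TotalBoost}^g_\nu,\qquad\Theta\Big(\frac1\nu+\min\{Kr^2,1\}\frac{\ln N}{\nu^2}\Big)\ \text{ for TotalBoost}_\nu .$$

*The lower bounds hold with the exact learner.*

**Proof** The upper bounds were shown in Section 4.

Let $K'=\min\{K,\lfloor1/r^2\rfloor\}$, so that $K'r^2\ge\frac12\min\{Kr^2,1\}$. Use Dataset 1 with $L=2$ and

$$r_1=\frac{\omega r}{20},\qquad r_2=\frac1{20},\qquad B_1=\Big\lfloor\frac{r_1^2\ln N}{100\nu^2}\Big\rfloor,\qquad B_2=K'-1 .$$

If $K'=1$, keep $r_1$ and $B_1$ and omit the second level. With $C=160/\omega$, the conditions (8) hold and $B_1\ge1$. By (9) the set is $(K',r)$-redundant. By Proposition 6, TotalBoost selects all $B_1K'=\Omega(K'r^2\ln N/\nu^2)$ nodes.

For the term $1/\nu$, let $\mathcal H$ consist of one hypothesis with half of its entries equal to $1$ and half equal to $\frac12$. TotalBoost$_\nu$ lowers its edge from $\frac34$ by exactly $\nu$ per iteration. It stops only when the edge bound is at most $\frac12$, which takes at least $1/(4\nu)$ iterations. ∎

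In particular, for $K\le1/r^2$ the bound of Theorem 1 is attained, up to a constant factor, in all $K$ groups at once.

### 5.4. Number of Iterations of Any Algorithm

We next show that Corollary 3 is optimal. The first term of $Q$ is essentially the bound of Klein and Young (1999), scaled to diameter $r$. The second term is the cost of having many groups.

**Theorem 10** *Assume (7) with a small absolute constant $\nu_0$, and let $K\ge1$ and $32\nu\le r\le1$. There are a $(K,r)$-redundant set and a weak learner with guarantee $g=0$ on which every boosting algorithm needs $\Omega(Q)$ iterations to reach margin $g-\nu$. This holds even if the algorithm knows $g$ and $\mathcal H$.*

**Proof** It suffices to treat the two terms of (2) separately.

*Dataset 2.* Let $\beta=8\nu/r$ and $n=\lfloor\ln N/(24\beta^2)\rfloor$, and take $W$ from Lemma 5. Let $\bar w$ be the average of its columns. The hypotheses are $\frac r2(w_k-\bar w)$ for $1\le k\le n$. They form one group of diameter at most $r$. Their average is zero, so the exact learner always achieves edge at least 0.

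Consider any set of at most $n/2$ indices. Choose $d$ with $\mu_k(d)=-\beta$ on these indices and $\mu_k(d)=0$ elsewhere. Each of the corresponding hypotheses has edge at most $-r\beta/4=-2\nu$, so no combination of them has margin $-\nu$. Hence more than $n/2=\Omega(r^2\ln N/\nu^2)$ iterations are needed.

*Dataset 3.* For $K=1$ the first term of (2) dominates the second, so assume $K\ge2$. Put

$$n=\min\Big\{\Big\lfloor\frac K2\Big\rfloor,\Big\lfloor\frac{\ln N}{1536\,\nu^2}\Big\rfloor\Big\},\qquad\beta=\min\Big\{\frac r4,\sqrt{\frac{\ln N}{24n}}\Big\}\ge8\nu ,$$

and take $W$ from Lemma 5. The hypotheses are $\pm\frac12(w_k-\theta\mathbf 1)$ for $1\le k\le n$ and $\theta\in[-\beta,\beta]$, where $\mathbf 1$ is the all-ones vector. They form $2n\le K$ groups of diameter $\beta\le r$.

The weak learner keeps an interval $I_k$ for each $k$, initially $[-\beta,\beta]$. It uses the indices $k$ in cyclic order. Given $d$, it lets $\theta$ be the point of $I_k$ nearest to $\mu_k(d)$.

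- If $\theta$ is at least the midpoint of $I_k$, it returns $\frac12(w_k-\theta\mathbf 1)$ and deletes the part of $I_k$ above $\theta$.
- Otherwise it returns $-\frac12(w_k-\theta\mathbf 1)$ and deletes the part of $I_k$ below $\theta$.

In both cases the edge is nonnegative, and $I_k$ keeps at least half of its length.

When the algorithm stops, choose $d$ such that each $\mu_k(d)$ is the midpoint of $I_k$. Every hypothesis returned for index $k$ has edge at most $-|I_k|/4$ under $d$. Margin $-\nu$ therefore requires $|I_k|\le4\nu$ for some $k$. That index must have been used at least $\log_2(\beta/(2\nu))$ times. So the number of iterations is at least

$$n\log_2\frac{\beta}{4\nu}\ge n .$$

If $n=\lfloor K/2\rfloor$, then $\beta^2\ge\frac1{16}\min\{r^2,(\ln N)/K\}$. Since $\beta\ge8\nu$, the left side is then at least a constant times the second term of (2). Otherwise $n=\Omega(\ln N/\nu^2)$, and the second term of (2) never exceeds $\ln N/\nu^2$. ∎

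### 5.5. Redundancy at All Scales

One might hope that TotalBoost does better when the groups themselves cluster into larger groups. Say that $\mathcal H$ has *dimension at most $p$* if $K_{\mathcal H}(r)\le(2/r)^p$ for all $0<r\le2$.

By (4), TotalBoost$^g_\nu$ visits a group of diameter $\nu/2$ at most once. On such a set it therefore stops within $(4/\nu)^p$ iterations. Deeper trees show that this exponent is the true one for $p\le2$.

**Theorem 11** *Let $0<p\le2$ and $\epsilon>0$. Assume (7), with $\nu_0$ depending on $p$ and $\epsilon$. There is a set of dimension at most $p$ on which both versions of TotalBoost with the exact learner select at least $\nu^{-p+\epsilon}$ distinct hypotheses.*

**Proof** Choose $L$ with $p/(L+1)<\epsilon$, and put

$$c=\min\Big\{\omega,\frac{(L+2)^{-1/p}}{20}\Big\},\qquad B=\big\lfloor c^p\nu^{-p/(L+1)}\big\rfloor,\qquad\psi=cB^{-1/p}.$$

For small $\nu$ we have $B\ge1$. Use Dataset 1 with $B_j=B$ and $r_j=\psi^{L+1-j}$.

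Since $p\le2$, we have $B\psi^2\le\omega^2$. Since $\psi^{L+1}\ge\nu$, we have $r_1/\nu\ge1/\psi\ge20\sqrt B$. Also $r_L=\psi\le\frac1{20}$. So (8) holds.

For $r\ge20r_L$ one group suffices. Otherwise $20r_j\le r<20r_{j+1}$ for some $0\le j<L$, where we set $r_0=0$. By (9), or by counting all hypotheses when $j=0$,

$$K_{\mathcal H}(r)\le(L+2)B^{L-j}\le(10c)^{-p}B^{L-j}\le(10\psi^{L-j})^{-p}\le(2/r)^p .$$

Thus $\mathcal H$ has dimension at most $p$. By Proposition 6, at least $B^L$ nodes are selected. This number is of order $\nu^{-pL/(L+1)}$, which exceeds $\nu^{-p+\epsilon}$ for small $\nu$. ∎

For comparison, apply Theorem 2 with $r=\nu^{2/(p+2)}$ and the default $b$. On every set of dimension at most $p\le2$, GroupBoost stops after $O(\nu^{-2p/(p+2)}\ln(N/\nu))$ iterations. At $p=2$ the exponent of $1/\nu$ drops from 2 to 1.

## 6. Conclusion

TotalBoost profits from redundant hypotheses without being told about them. In the worst case, however, it pays for each group separately, and under (7) no better analysis can remove the product in (1). Adding one barrier per group turns the product into a sum. With a suitable barrier width, the better of the two algorithms is optimal up to a constant factor in the range of Theorem 10.

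Our lower bounds for TotalBoost count selected hypotheses. They do not bound the size of the final combination, since on Dataset 1 the constant hypothesis alone has maximum margin. We have not tried to optimize the constants or the exponent in (7), and we have not tested GroupBoost experimentally.

Two questions remain. The second term of (2) was proved necessary with an adversarial weak learner, and we do not know whether its logarithm is needed with the exact learner. Also, the maximum norm captures redundancy only for real valued hypotheses. Binary hypotheses that differ on a few examples, as in the second dataset of Warmuth et al. (2006), are far apart in this norm and call for a separate analysis.
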